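# Efficient Learning of Homogeneous Convex Bodies

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex body is *homogeneous* if its projective symmetries act transitively on its interior. The homogeneous polytopes are the simplices. The class also contains ellipsoids, sets of density matrices, and continuous families of pairwise inequivalent curved bodies. We give a polynomial-time algorithm that learns every homogeneous body, and every affine image of a product of such bodies, from uniformly random points. The algorithm is told nothing about the type of the body. It outputs a linear matrix inequality, and it can check its own answer when the input is an arbitrary convex body.

The algorithm uses the first four moments, and we show that three are not enough. The main step is a polynomial lower bound, valid for all homogeneous cones, on the nonzero singular values of a tensor built from the third and fourth cumulants.

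## 1 Introduction

Which convex bodies in $\mathbb R^n$ can be reconstructed efficiently from uniformly random points? A general body requires $2^{\Omega(\sqrt n)}$ points [GR09]. The classical positive results concern parallelepipeds [FJK96] and simplices [AGR13]. In both cases the body is an affine image of one known model, and the model contains independent random variables. For the simplex they appear after each sample point is lifted to a cone and multiplied by a Gamma variable.

We show that symmetry can take the place of both the known model and the independence. Call a convex body $K$ *homogeneous* if the linear automorphisms of the cone $\{(ty,t): y\in\operatorname{int}K,\ t>0\}$ act transitively on that cone. Examples include:

- simplices and ellipsoids;
- the positive semidefinite matrices of trace one over $\mathbb R$, $\mathbb C$ or $\mathbb H$;
- the real positive semidefinite matrices of trace one supported on a graph with no induced path or cycle on four vertices [TV23].

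The class is closed under joins, polarity and projective equivalence. From dimension 11 on, there is a continuum of non-isomorphic homogeneous cones [Vin63]. A learner must therefore find the shape of the body as well as its position.

Let $\mathcal H_n$ be the class of $n$-dimensional bodies that are affine images of Cartesian products of homogeneous bodies. It contains both the parallelepipeds and the simplices.

**Previous work.** Frieze, Jerrum and Kannan [FJK96] learned parallelepipeds from the fourth moment and asked which other bodies can be learned; see also [NR09]. Anderson, Goyal and Rademacher [AGR13] learned simplices from the third moment. They also used Gamma rescaling to reduce simplices and $\ell_p$ balls to independent component analysis, for which general guarantees are now available [GVX14]. We use their rescaling. For a general homogeneous body it does not produce independent linear coordinates.

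Other reconstruction methods use moments whose order grows with the number of vertices [GLPR12] or with the algebraic degree of the boundary [LP15]. That degree is unbounded in our class. Kayal [Kay12] recovers a hidden linear change of variables in the determinant from its Lie algebra, but he needs to evaluate the polynomial. We know of no earlier polynomial-time algorithm that learns even an affine image of the density matrices from random points.

We rely on Vinberg's structure theory [Vin63], and several objects below have qualitative ancestors:

- The product defined by the third cumulant is the Koecher–Vinberg Jordan product when the cone is self-dual [FK94].
- Our tensor $W$ is a multiple of the covariant derivative of the cubic form of Hessian geometry. Its vanishing is tied to Jordan algebras [Hil14].
- The self-dual core of a homogeneous cone, and the symmetries it carries, were studied by Vinberg [Vin65] and Dorfmeister [Dor79].
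- Homogeneous cones are known to be spectrahedral [Fay02, Chu03]. Lemma 13 is a form of the description in [GI14].

What we add is the gap in Theorem 10 and the stable recovery of this structure from four moments.

**Our results.** We count arithmetic operations on real numbers and allow uniform and Gaussian random numbers. We treat symmetric eigendecompositions as exact. The error of a backward stable method can be absorbed into the sampling error.

**Theorem 1.** *There is an algorithm (Algorithm 1) that takes $\epsilon,\delta\in(0,1)$ and uniformly random points from an unknown $K\in\mathcal H_n$, and outputs a convex body $\hat K$ defined by a linear matrix inequality of size $O(n^2)$. With probability at least $1-\delta$,*
$$(1-\epsilon)(K-\mu)\subseteq \hat K-\mu\subseteq(1+\epsilon)(K-\mu),$$
*where $\mu$ is the centroid of $K$. The running time and the number of points are polynomial in $n$, $1/\epsilon$ and $1/\delta$.*

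Replacing $\epsilon$ by $\epsilon/(4n)$ makes the total variation distance $d_{TV}(K,\hat K)$ between the uniform distributions at most $\epsilon$. The assumption $K\in\mathcal H_n$ need not be taken on trust.

**Theorem 2.** *There is an algorithm, with running time polynomial in $n$, $1/\epsilon$ and $1/\delta$, that takes uniformly random points from an arbitrary convex body $K$ and either rejects or outputs a convex body $L$. With probability at least $1-\delta$, it does not reject if $K\in\mathcal H_n$, and any body that it outputs satisfies $d_{TV}(K,L)\le\epsilon$.*

The order of the moments that we use is the least possible.

**Theorem 3.** *Two bodies in $\mathcal H_n$ with the same moments of order at most four are equal. For every $n\ge4$, two distinct bodies in $\mathcal H_n$ have the same moments of order at most three.*

**Idea of the algorithm.** Gamma rescaling turns the uniform distribution on a homogeneous body into an exponential distribution on a cone. For each vector $v$, an infinitesimal symmetry $L_v$ of the cone moves the mean in direction $v$. The third cumulant gives the symmetric part of $L_v$. The fourth gives a tensor $W_v$ that records the effect of the antisymmetric part.

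We take a random $v$ with $W_v=0$ and diagonalize the symmetric part of $L_v$. This produces a *frame*, which plays the role of the vertices of a simplex. The sign of a contraction of $W$ orders the frame, and the ordered frame gives a matrix inequality for the cone. A separate linear system first splits a product into its factors.

**Idea of the analysis.** Homogeneous cones vary in continuous families. So $W_v$ might be tiny without being zero, and then a sample would not reveal the kernel of $W$. We show that this cannot happen. Every obstruction to $W_v=0$ is witnessed by an inequality between two integers of size $O(n)$, which gives a polynomial gap. The algorithm has a bounded number of stages and no recursion, so errors grow only polynomially.

**Organization of the paper.** Section 2 collects known facts. Section 3 computes the moments, and Section 4 proves the gap. Section 5 treats one homogeneous body, and Section 6 proves Theorem 1. Section 7 proves Theorems 2 and 3.

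## 2 Preliminaries

Put $N=n+1$ and let $B$ be the Euclidean unit ball. The norm of a matrix or tensor is the Euclidean norm of its entries. A body is *isotropic* if its uniform distribution has mean zero and covariance $I$. An isotropic body satisfies $B\subseteq K\subseteq NB$ [KLS95].

Cones are open, convex and contain no line. The open dual of $\Omega$ is denoted $\Omega^*$. The characteristic function $\varphi(x)=\int_{\Omega^*}\exp(-\langle x,\xi\rangle)\,d\xi$ is smooth on $\Omega$ and tends to infinity at the boundary. It satisfies $\varphi(hx)=\varphi(x)/|\det h|$ for every automorphism $h$, and $-\nabla\log\varphi$ maps $\Omega$ bijectively onto $\Omega^*$ [FK94, Section I.3].

**Theorem 4** (normal decomposition; [Vin63], see also [IN08]). *Let $\Omega\subset V$ be a homogeneous cone and let $e\in\Omega$. Some connected triangular group $H$ of linear maps acts simply transitively on $\Omega$. For $v\in V$, let $L_v$ be the unique element of its Lie algebra $\mathfrak h$ with $L_ve=v$. There are nonzero vectors $c_1,\dots,c_r$ with sum $e$, and a decomposition $V=\bigoplus_{j\le k}V_{jk}$ with $V_{jj}=\mathbb Rc_j$, such that*
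$$L_{c_i}v=\tfrac12(\delta_{ij}+\delta_{ik})v,\qquad L_vc_i=\delta_{ij}v\qquad(v\in V_{jk},\ j\le k).$$

We call an ordered list $(c_1,\dots,c_r)$ that arises in this way a *frame*. We write $V_{kj}=V_{jk}$ and set
$$D_i=L_{c_i},\qquad n_{jk}=\dim V_{jk}\quad(j\ne k),\qquad d_j=\operatorname{tr}D_j=1+\tfrac12\sum_{a\ne j}n_{ja}.$$
The $D_i$ sum to $I$. Each $d_j$ is a multiple of $1/2$ in $[1,N]$.

**Theorem 5** (Bürgisser, Cucker and Lotz; [BC13, Theorem 21.1]). *Let $Z\subset\mathbb R^m$, $m\ge2$, be the zero set of a nonzero homogeneous polynomial of degree $D$. If $v$ is uniform on the unit sphere and $t\le1/(3Dm)$, then $\Pr[\operatorname{dist}(v,Z)\le t]\le26Dmt$.*

**Lemma 6.** *Let $M,\hat M$ be symmetric matrices with $\|M-\hat M\|\le\eta$, and let $\hat\Pi$ be the spectral projector of $\hat M$ for an interval $\mathcal I$. If $Mx=\lambda x$ and $\lambda$ is at distance at least $s$ from the endpoints of $\mathcal I$, then*
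$$|\hat\Pi x-\mathbf 1_{\mathcal I}(\lambda)x|\le\eta|x|/s.$$

*Proof.* Expand $x$ in eigenvectors of $\hat M$ and use $|(\hat M-\lambda)x|\le\eta|x|$. ∎

## 3 Computing the moments of a homogeneous cone

In Sections 3–5, $K\subset\mathbb R^n$ is isotropic and homogeneous, and $V=\mathbb R^N$. Let $Y$ be uniform in $K$, and let $\rho$ be an independent $\mathrm{Gamma}(N,1)$ variable. Put
$$X=\rho\left(\frac{Y}{\sqrt{N(N+1)}},\ \frac1{\sqrt N}\right),\qquad e=(0,\sqrt N).\tag{1}$$
A change of variables shows that $X$ has density proportional to $\exp(-\langle e,x\rangle)$ on a homogeneous cone $\Omega$. Moreover,
$$K=\{y:\iota(y)\in\overline\Omega\},\qquad\text{where }\ \iota(y)=e+\big(\sqrt{N/(N+1)}\,y,\ 0\big).$$
Since $\mathbb E\rho^k=N(N+1)\cdots(N+k-1)$, the vector $X$ has mean $e$ and covariance $I$. We apply Theorem 4 with this $e$. Note that $r\ge2$, because $N\ge2$.

Let $\kappa_3,\kappa_4$ be the third and fourth cumulant tensors of $X$. Put $T=\kappa_3/2$, and define a commutative product and symmetric matrices $S(x)$ by
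$$\langle x\circ y,z\rangle=T(x,y,z),\qquad S(x)y=x\circ y.$$
Let $W$ be the symmetric tensor with
$$W(z,z,z,z)=3|z\circ z|^2-\tfrac12\kappa_4(z,z,z,z),\tag{2}$$
and write $W_v=W(v,\cdot,\cdot,\cdot)$. By (1), $T$ and $W$ are explicit polynomials in the third and fourth moments of $Y$. For a matrix $A$, put
$$(A\cdot T)(x,y,z)=T(Ax,y,z)+T(x,Ay,z)+T(x,y,Az).$$

**Lemma 7.** *For every $v\in V$ we have $\operatorname{tr}L_v=\langle e,v\rangle$ and $L_v^{\mathsf T}e=v$. The symmetric part of $L_v$ is $S(v)$. Its antisymmetric part $A_v$ satisfies $W_v=A_v\cdot T$.*

*Proof.* Let $\Lambda(z)=\log\mathbb E\exp\langle z,X\rangle$ for $z$ near $0$. In $\int_\Omega\exp\langle z-e,x\rangle\,dx$, substitute $\exp(tL_v)x$ for $x$ and differentiate at $t=0$. This gives
$$\langle e-z,\ L_v\nabla\Lambda(z)\rangle=\operatorname{tr}L_v.\tag{3}$$
Now $\nabla\Lambda(z)=e+z+z\circ z+\frac16\kappa_4(z,z,z,\cdot)+\cdots$. The terms of degrees zero and one in (3) give the first two claims. Degree two gives $\langle v,z\circ z\rangle=\langle z,L_vz\rangle$, which is the third. Degree three gives
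$$\tfrac16\kappa_4(v,z,z,z)=\langle L_v^{\mathsf T}z,z\circ z\rangle=\langle v\circ z,z\circ z\rangle-T(A_vz,z,z).$$
By (2), $W(v,z,z,z)=3T(A_vz,z,z)$. Polarization completes the proof. ∎

**Lemma 8.** *The spaces $V_{jk}$ are mutually orthogonal, $D_i=S(c_i)$, and $|c_i|^2=\langle c_i,e\rangle=d_i$. Let $j<k$ and $v,w\in V_{jk}$. Then:*

1. *$[D_i,L_v]=\frac12(\delta_{ik}-\delta_{ij})L_v$ and $A_v=[D_k-D_j,S(v)]$.*
2. *$L_v$ maps $V_{ja}$ into $V_{ka}$ for every $a$, and annihilates the spaces without the index $j$. The same holds for $L_v^{\mathsf T}$ with $j$ and $k$ exchanged.*
3. *$L_vc_j=L_v^{\mathsf T}c_k=v$, $\ L_vw=\langle v,w\rangle c_k/d_k$, and $L_v^{\mathsf T}w=\langle v,w\rangle c_j/d_j$.*

*Proof.* Both sides of the first identity in part 1 lie in $\mathfrak h$ and agree at $e$, so they are equal. The spaces $V_{ab}$ are the joint eigenspaces of the $D_i$. Comparing eigenvalues gives part 2 for $L_v$.

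As $L_v$ is a commutator, $\langle e,v\rangle=\operatorname{tr}L_v=0$. Thus $e$ is orthogonal to every $V_{ab}$ with $a\ne b$. If $x,y$ lie in different spaces of the decomposition, then $L_xy$ is zero or lies in such a $V_{ab}$. Hence $\langle x,y\rangle=\langle e,L_xy\rangle=0$.

It follows that $D_i$ is symmetric, so $D_i=S(c_i)$. Also $|c_i|^2=\langle c_i,e\rangle=\operatorname{tr}D_i$. Transposition gives the rest of parts 1 and 2. Part 3 follows from part 2 and $L_ve=L_v^{\mathsf T}e=v$. ∎

In particular $S(e)=I$ and $W_{c_i}=0$. For $j<k$, $v,w\in V_{jk}$ and $a\notin\{j,k\}$, we obtain
$$
\begin{gathered}
A_vc_j=-A_vc_k=\tfrac12v,\qquad A_vw=\tfrac12\langle v,w\rangle\Big(\frac{c_k}{d_k}-\frac{c_j}{d_j}\Big),\\
A_vy=v\circ y\in V_{ka}\quad(y\in V_{ja}),\qquad A_vy=-v\circ y\in V_{ja}\quad(y\in V_{ka}).
\end{gathered}\tag{4}
$$
Substituting in $W_v=A_v\cdot T$ gives
$$W(v,w,y,y)=2\langle v\circ y,w\circ y\rangle-\frac{\langle v,w\rangle|y|^2}{4d_j}\qquad(y\in V_{ja}),\tag{5}$$
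$$W(v,w,y,y)=\frac{\langle v,w\rangle|y|^2}{4d_k}-2\langle v\circ y,w\circ y\rangle\qquad(y\in V_{ka}).\tag{6}$$

The next identity is part of Vinberg's theory. Here it follows from the symmetry of $W$.

**Lemma 9.** *If $i<j<k$, $y\in V_{ij}$ and $v\in V_{jk}$, then*
$$|v\circ y|^2=\frac{|v|^2|y|^2}{8d_j}.$$
*Consequently, $n_{ij}>0$ implies $n_{ik}\ge n_{jk}$, and $n_{jk}>0$ implies $n_{ik}\ge n_{ij}$.*

*Proof.* Compute $W(v,v,y,y)$ by (5) for the pair $(j,k)$, and again by (6) for the pair $(i,j)$. The two expressions are negatives of each other, so both vanish. Multiplication by a nonzero $y$ or $v$ is therefore an injection into $V_{ik}$. ∎

## 4 The kernel of the fourth-order tensor

Write $j\sim k$ if $j=k$, or if all of the following hold:

- $n_{jk}>0$;
- $n_{ja}=n_{ka}$ for every $a\notin\{j,k\}$;
- $d_a=d_j$ for every $a$ strictly between $j$ and $k$ with $n_{ja}>0$.

The second condition implies $d_j=d_k$, so the relation is symmetric. Let $J$ be the sum of the spaces $V_{jk}$ with $j\sim k$, and put $\gamma=1/(8N^2)$.

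**Theorem 10.** *We have $W_v=0$ for $v\in J$, and $\|W_v\|\ge\gamma|v|$ for $v\perp J$.*

*Proof idea.* If a condition in the definition of $\sim$ fails, then (5) or (6) exhibits a large entry of $W$. If all of them hold, a dimension count turns the injections of Lemma 9 into bijections, and every entry vanishes.

We first establish the properties of the relation.

**Lemma 11.** *If $j\sim k$, $j<a<k$ and $n_{ja}>0$, then $a\sim j$. The relation $\sim$ is an equivalence relation. If $\alpha\ne\beta$ are classes and $n_{ja}>0$ for some $j\in\alpha$ and $a\in\beta$, then one class lies entirely before the other.*

*Proof.* In the first claim, $n_{ak}=n_{ja}>0$. For $b>a$, Lemma 9 gives $n_{jb}\ge n_{ab}$. For $b<a$ with $b\ne j$, it gives $n_{jb}=n_{kb}\ge n_{ab}$. Since $d_a=d_j$, all these inequalities are equalities. The third condition for $a\sim j$ is inherited from $j\sim k$.

Suppose $j\sim k\sim l$ are distinct. Then $n_{jk}=n_{jl}=n_{kl}>0$, and $n_{ja}=n_{ka}=n_{la}$ for every other $a$. An index strictly between $j$ and $l$ equals $k$, lies between $j$ and $k$, or lies between $k$ and $l$. Hence $j\sim l$.

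In the last claim, $n_{ja}>0$ for all $j\in\alpha$ and $a\in\beta$. By the first claim, no member of one class lies between two members of the other. ∎

*Proof of Theorem 10.* Take four vectors, each from a space of the decomposition. By Lemmas 7 and 8, $W$ vanishes on them unless each index occurs an even number of times among their four pairs of indices. Thus the tensors $W_v$ for $v$ in different spaces $V_{jk}$ have disjoint supports. Since $W_{c_i}=0$, it suffices to consider a unit vector $v\in V_{jk}$ with $j<k$.

*Case 1: $j\not\sim k$.* Suppose $n_{ja}>n_{ka}$ for some $a\notin\{j,k\}$. Then $v\circ y=0$ for some unit $y\in V_{ja}$, and (5) gives $|W(v,v,y,y)|=1/(4d_j)\ge\gamma$. If $n_{ka}>n_{ja}$, use (6) in the same way.

Otherwise there is an $a$ with $j<a<k$, $n_{ja}>0$ and $d_a\ne d_j$. Fix a unit vector $y\in V_{ja}$ and define
$$R:V_{ak}\to V_{jk},\qquad Rz=z\circ y.\tag{7}$$
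Then $R^{\mathsf T}w=w\circ y$, and $R^{\mathsf T}R=I/(8d_a)$ by Lemma 9. By (5),
$$W(v,w,y,y)=\Big\langle\Big(2RR^{\mathsf T}-\frac{I}{4d_j}\Big)v,\ w\Big\rangle.$$
The eigenvalues of $2RR^{\mathsf T}$ lie in $\{0,1/(4d_a)\}$. Since $|d_a-d_j|\ge1/2$, both numbers are at distance at least $\gamma$ from $1/(4d_j)$. So some unit $w$ gives $|W(v,w,y,y)|\ge\gamma$.

*Case 2: $j\sim k$.* Put $d=d_j=d_k$. We claim that, for $w\in V_{jk}$ and $a\notin\{j,k\}$,
$$S(w):V_{ja}\to V_{ka}\ \text{ is }\ \frac{|w|}{\sqrt{8d}}\ \text{ times a bijective isometry.}\tag{8}$$
The two spaces have the same dimension, which we may assume is positive. For $a<j$ the claim follows from Lemma 9. For $a>k$, apply that lemma to the adjoint map. For $j<a<k$, Lemma 11 gives $d_a=d$ and $n_{ak}=n_{jk}$. The map (7) is then square, so $RR^{\mathsf T}=I/(8d)$. This says that $|w\circ y|^2=|w|^2/(8d)$ for every unit $y\in V_{ja}$, and proves (8).

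Now regard the pairs of indices of the four arguments of $W$ as edges of a multigraph. A loop gives zero, because $W_{c_i}=0$ and $W$ is symmetric. By the parity condition, only two double edges or a cycle of length four remain.

For two double edges, consider $W(v,w,y,z)$ with $w\in V_{jk}$ and $y,z\in V_{ab}$.

- If $\{a,b\}$ is disjoint from $\{j,k\}$, all three terms of $A_v\cdot T$ vanish.
- If the pairs share one index, the value is zero by (5), (6), (8) and polarization.
- If the pairs coincide, each term is a multiple of $T(c_k-c_j,\cdot,\cdot)$ evaluated on $V_{jk}$, which is zero.

For a cycle, let $x\in V_{ab}$, $y\in V_{ja}$ and $z\in V_{kb}$, with $j,k,a,b$ distinct. By (4),
$$W(v,x,y,z)=\langle v\circ y,x\circ z\rangle-\langle x\circ y,v\circ z\rangle.\tag{9}$$
If $a<b$, computing the same entry from $A_x\cdot T$ gives the negative of (9). So it vanishes. In other words, $S(x)$ and $S(v)$ commute on $V_{j,\min(a,b)}$.

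If $b<a$, use (8) to write $z=v\circ y'$ with $y'\in V_{jb}$. Then $x\circ z=v\circ(x\circ y')$ by the commutation just proved. By (8), both inner products in (9) equal $T(x,y,y')/(8d)$. ∎

Let $\mathcal G$ be the compact group of orthogonal maps that preserve $\Omega$ and $e$. It preserves the law of $X$, hence $W$, hence $J$. It also maps frames to frames, by conjugation of $H$.

**Lemma 12.** *Every $v\in J$ is a linear combination of the vectors of some frame. Permuting a frame within the classes of $\sim$ gives another frame.*

*Proof.* We first show that $\exp(tA_w)\in\mathcal G$ for $w\in J$. For a class $\alpha$, put $D_\alpha=\sum_{i\in\alpha}D_i$. The joint eigenspaces of these matrices are $V_{\alpha\beta}=\sum_{i\in\alpha,\,j\in\beta}V_{ij}$, and $J=\bigoplus_\alpha V_{\alpha\alpha}$.

Let $\mathfrak k$ be the Lie algebra of antisymmetric matrices $A$ that commute with every $D_\alpha$ and satisfy $Ae=0$ and $A\cdot T=0$. The last condition means that $[A,S(x)]=S(Ax)$ for all $x$. By Lemma 8 and Theorem 10, $A_w\in\mathfrak k$ for $w\in J$.

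Let $A\in\mathfrak k$. If $u\in V_{\alpha\beta}$ and $\alpha$ lies before $\beta$, then $L_u=S(u)+[D_\beta-D_\alpha,S(u)]$. Hence $[A,L_u]=L_{Au}$. If $w\in J$, then
$$[A,L_w]=L_{Aw}-A_{Aw}+[A,A_w]\in\mathfrak h+\mathfrak k.$$
By Lemma 11, these vectors $u$ and $w$ span $V$. Therefore $\mathfrak h+\mathfrak k$ is invariant under brackets with $\mathfrak h$, and so under conjugation by $H$. Each of its elements $M$ satisfies $\langle Me,e\rangle=\operatorname{tr}M$.

The derivative of $\log\varphi$ at $e$ in direction $x$ is $-\operatorname{tr}L_x=-\langle x,e\rangle$. Its derivative at $he$ in direction $Ahe$ is thus
$$-\langle h^{-1}Ah\,e,e\rangle=-\operatorname{tr}A=0.$$
So $\varphi$ is constant along the flow of $A$ in $\Omega$, and the flow never reaches the boundary. This proves $\exp(tA)\in\mathcal G$.

Given $v\in J$, choose $g\in\mathcal G$ to maximize $\langle gv,c\rangle$, where $c=\sum_i i\,c_i$. For $j<k$, $j\sim k$ and $w\in V_{jk}$, stationarity and (4) give
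$$0=\langle A_wgv,c\rangle=\tfrac12(k-j)\langle gv,w\rangle.$$
Since $gv\in J$, it lies in the span of the $c_i$. So $v$ lies in the span of the frame $(g^{-1}c_i)$.

Finally, take such a $w$ to be nonzero. By (4), $\exp(tA_w)$ rotates the plane of $c_j-c_k$ and $w$, and fixes $c_j+c_k$ and the other $c_i$. A half turn exchanges $c_j$ and $c_k$. ∎

## 5 Subroutine for learning an isotropic homogeneous body

For $j\ne k$, the orthogonal projector onto $V_{jk}$ is $P_{jk}=2(D_jD_k+D_kD_j)$. Define
$$
\begin{gathered}
Q_k=\sum_{j<k}P_{jk},\qquad R_k=Q_k+\frac{c_kc_k^{\mathsf T}}{d_k},\\
F_k(x)=R_kS(x)R_k-\frac{\langle x,c_k\rangle}{2d_k}\,Q_k+\frac{\langle x,e\rangle}{N}\,(I-R_k).
\end{gathered}\tag{10}
$$

**Lemma 13.** *We have $\overline\Omega=\{x:F_k(x)\succeq0\text{ for all }k\}$, and $F_k(e)\succeq I/2$.*

*Proof.* The second claim holds because $F_k(e)=I-Q_k/2$.

Since $-\nabla\log\varphi(e)=e$, the facts in Section 2 give $\Omega^*=H^{\mathsf T}e$. So $x\in\overline\Omega$ if and only if $\langle hx,e\rangle\ge0$ for all $h\in H$. Multiplying $h$ on the left by $\exp(\sum_it_iD_i)$ shows that this is equivalent to $\langle hx,c_k\rangle\ge0$ for all $h$ and $k$.

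Let $U_a=\bigoplus_{j<a}V_{ja}$ and $\mathfrak n_a=\{L_u:u\in U_a\}$. By part 1 of Lemma 8, each $\mathfrak n_a$ is abelian and $[\mathfrak n_a,\mathfrak n_b]\subseteq\mathfrak n_{\max(a,b)}$. Thus every sum $\bigoplus_{a\ge k}\mathfrak n_a$ is an ideal of $\mathfrak h$. The $D_i$ and the $\mathfrak n_a$ with $a<k$ span a complementary subalgebra.

It follows that every $h\in H$ has the form $h'\exp(L_u)$, where $u\in U_k$ and $h'$ is generated by the $D_i$ and the $\mathfrak n_a$ with $a\ne k$. The transpose of $h'$ multiplies $c_k$ by a positive number. The condition for the index $k$ therefore becomes
$$\langle x,\exp(L_u^{\mathsf T})c_k\rangle\ge0\qquad\text{for all }u\in U_k.$$

By Lemma 8, $L_u^{\mathsf T}c_k=u$, $(L_u^{\mathsf T})^2u=0$ and $L_uu=|u|^2c_k/d_k$. With $y=c_k+u$, we get
$$\exp(L_u^{\mathsf T})c_k=c_k+u+\tfrac12L_u^{\mathsf T}u=y\circ y-\frac{|u|^2}{2d_k}\,c_k.$$
So the condition says that $\langle F_k(x)y,y\rangle\ge0$ on $c_k+U_k$. By scaling and continuity, this is the same as nonnegativity on the range of $R_k$. The last term in (10) at most adds the condition $\langle x,e\rangle\ge0$, which holds on $\overline\Omega$. ∎

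Formula (10) depends on the order of the frame. To find that order, let $w_1,\dots,w_N$ be the columns of $P_{jk}$, and put
$$\omega_{jk}=\sum_{b=1}^N\big\langle W_{w_b},\ [D_k-D_j,S(w_b)]\cdot T\big\rangle.\tag{11}$$
Clearly $\omega_{kj}=-\omega_{jk}$. For $j<k$, Lemmas 7 and 8 give $\omega_{jk}=\sum_b\|W_{w_b}\|^2$. Since $\sum_b|w_b|^2=n_{jk}$, Theorem 10 yields, for $j<k$,
$$\omega_{jk}=0\ \text{ if } j\sim k\text{ or }n_{jk}=0,\qquad\omega_{jk}\ge\gamma^2\ \text{ otherwise}.\tag{12}$$

---

**Subroutine 1.** Find a matrix inequality for an isotropic homogeneous body.

*Input:* Estimates of the third and fourth moment tensors of $Y$, and $\delta\in(0,1)$.

*Output:* A convex set $\hat K$.

1. Compute $\hat T$, $\hat S$ and $\hat W$ using (1) and (2).
2. Let $\hat\Pi$ be the spectral projector of the quadratic form $v\mapsto\|\hat W_v\|^2$ for eigenvalues below $\gamma^2/2$. Draw a standard Gaussian $u\in V$, and put $\hat v=\hat\Pi u/|\hat\Pi u|$.
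3. Partition $\mathbb R$ into intervals of length $s=\delta/(30N^4)$, with a uniformly random offset. For each interval containing eigenvalues of $\hat S(\hat v)$, apply its spectral projector to $e$. Keep the resulting vectors of norm at least $1/2$, and call them $\hat c_1,\hat c_2,\dots$.
4. Put $\hat D_i=\hat S(\hat c_i)$ and $\hat d_i=|\hat c_i|^2$. Compute $\hat P_{jk}$ and $\hat\omega_{jk}$ by the formulas above. Declare $j\prec k$ if $\hat\omega_{jk}>\gamma^2/2$, or if $|\hat\omega_{jk}|\le\gamma^2/2$ and $j<k$.
5. Compute $\hat F_k$ by (10), with $\prec$ in place of $<$. Return $\hat K=\{y:\hat F_k(\iota(y))\succeq0\text{ for all }k\}$.

---

In the analysis, $\eta$ bounds the error in the input moments. We write $a\approx b$ if $\|a-b\|\le(N/\delta)^C\eta$ for an absolute constant $C$. We assume $\eta\le(\delta/N)^{C'}$ for a sufficiently large absolute constant $C'$. Sums of polynomially many products, each of a bounded number of polynomially bounded quantities, preserve $\approx$.

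**Lemma 14.** *With probability at least $1-4\delta$, Subroutine 1 returns $\hat K$ with $(1-\theta)K\subseteq\hat K\subseteq(1+\theta)K$, where $\theta\approx0$.*

*Proof.* We have $\hat T\approx T$ and $\hat W\approx W$. By Theorem 10 and Lemma 6, $\hat\Pi\approx\Pi$, the orthogonal projector onto $J$. With probability at least $1-2\delta$, both $|u|\le N/\delta$ and $|\Pi u|\ge\delta$. In that case $\hat v\approx v:=\Pi u/|\Pi u|$.

The vector $v$ is uniform on the unit sphere of $J$. By Lemma 12, $v=\sum_i\lambda_ic_i$ for a frame in the $\mathcal G$-orbit of the original one, and then $S(v)c_i=\lambda_ic_i$. On $J$, consider
$$\Delta(v)=\det\big(\langle S(v)^ae,S(v)^be\rangle\big)_{0\le a,b<r}=\prod_id_i\prod_{i<j}(\lambda_i-\lambda_j)^2.$$
This is a nonzero homogeneous polynomial of degree at most $N^2$. If two of the $\lambda_i$ differ by at most $s$, then $v$ is within $s\sqrt N$ of its zero set. By Theorem 5 this has probability at most $\delta$.

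With probability at least $1-\delta$ over the offset, every $\lambda_i$ is at distance at least $s\delta/(2N)$ from the endpoints of the intervals. Assume that all these good events occur.

Each interval contains at most one $\lambda_i$. Apply Lemma 6 to each term of $e=\sum_ic_i$. The projection in step 3 is $\approx c_i$ if the interval contains $\lambda_i$, and is $\approx0$ if it contains none of them. Since $|c_i|\ge1$, step 3 returns exactly one approximation to each vector of the frame.

By Lemma 12, we may choose the frame so that its order agrees with the subroutine's numbering within each class. By (12), the relation $\prec$ then agrees with the order of the frame on all pairs with $n_{jk}>0$. For the other pairs, $\hat P_{jk}\approx0$. After matching the indices,
$$\|\hat F_k(\iota(y))-F_k(\iota(y))\|\le\theta/3\qquad\text{for }|y|\le2N,$$
where $\theta\approx0$. We may take $0<\theta<1$; the case $\eta=0$ follows by letting $\theta\to0$.

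If $y\in(1-\theta)K$, then $F_k(\iota(y))\succeq\theta I/2$ by Lemma 13. So $y\in\hat K$.

If $y=(1+\theta)y_0$ with $y_0\in\partial K$, then some $F_k(\iota(y_0))$ is singular. The matrix
$$F_k(\iota(y))=(1+\theta)F_k(\iota(y_0))-\theta F_k(e)$$
has an eigenvalue at most $-\theta/2$, so $y\notin\hat K$. As $\hat K$ is convex and contains $0$, it lies in $(1+\theta)K$. ∎

## 6 Learning products of homogeneous bodies

An isotropic $K\in\mathcal H_n$ is a product of isotropic homogeneous bodies in orthogonal subspaces $E_1,\dots,E_m$. Let $\Pi_i$ be the orthogonal projector onto $E_i$. Let $k_3,k_4$ be the cumulant tensors of the uniform distribution on $K$. Their entries that mix different factors vanish.

Define a linear map on symmetric matrices by
$$\Phi(P)=\Big(k_3(P\cdot,\cdot,\cdot)-k_3(\cdot,P\cdot,\cdot),\ \ k_4(P\cdot,\cdot,\cdot,\cdot)-k_4(\cdot,P\cdot,\cdot,\cdot)\Big).$$
Decomposing tensors through a kernel of this kind is a standard method [Har75, MM11]. We need to show that it does not split a homogeneous factor further, even approximately.

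**Lemma 15.** *The kernel of $\Phi$ is spanned by $\Pi_1,\dots,\Pi_m$. Every nonzero singular value of $\Phi$ is at least $N^{-C_0}$, for an absolute constant $C_0$.*

*Proof.* The $\Pi_i$ lie in the kernel. Fix a factor, put $N_i=\dim E_i+1$, and let $W$ be the tensor of its cone. For $z\in E_i$, equations (1) and (2), together with $\langle z\circ z,e\rangle=|z|^2$, give
$$W(z,z,z,z)=\frac{3(N_i+2)}{N_i(N_i+1)}\left(\frac{N_i+2}4\,|k_3(z,z,\cdot)|^2-\frac{N_i+3}6\,k_4(z,z,z,z)-|z|^4\right).$$
The span of a frame has dimension at least two, so it contains a unit vector $v\perp e$. This $v$ lies in $E_i$ and satisfies $W_v=0$. Hence
$$|\Pi_iz|^2\langle v,z\rangle=\frac{N_i+2}4\big\langle k_3(z,z,\cdot),k_3(z,v,\cdot)\big\rangle-\frac{N_i+3}6\,k_4(z,z,z,v).\tag{13}$$
This holds for all $z\in\mathbb R^n$, because both sides depend only on $\Pi_iz$.

Let $G$ be the symmetric trilinear form of the cubic (13). From the left side,
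$$G(x,y,v)=\langle Mx,y\rangle,\qquad M=\tfrac13(\Pi_i+2vv^{\mathsf T}).$$

Let $P$ be symmetric, and call a quantity *small* if its norm is at most $N^{O(1)}\|\Phi(P)\|$. Moving $P$ from one slot of $k_3$ or $k_4$ to another causes a small change. Since $P$ is symmetric, it can also be moved across the contracted slot in (13). Therefore
$$G(P\cdot,\cdot,\cdot)-G(\cdot,P\cdot,\cdot)$$
is small.

Put $v$ in the third slot. Then $MP-PM$ is small. Now $Mv=v$, and the other eigenvalues of $M$ are at most $1/3$. So $Pv-p_iv$ is small, where $p_i=\langle Pv,v\rangle$.

Next put $v$ in the second slot. Then $M(P-p_iI)$ is small, and hence so is $\Pi_i(P-p_iI)$. Summing over $i$ shows that $P-\sum_ip_i\Pi_i$ is small. This proves both claims. ∎

---

**Algorithm 1.** Learning a body in $\mathcal H_n$.

*Input:* Uniformly random points from the body, and $\epsilon,\delta\in(0,1)$.

*Output:* A linear matrix inequality.

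1. Put $\delta'=\delta/(10n)$. Draw $\operatorname{poly}(n,1/\epsilon,1/\delta)$ points. Apply an affine map that makes their empirical mean zero and their empirical covariance $I$. Compute their third and fourth moments, and from these $\hat\Phi$.
2. Let $\hat P$ be the projection of a standard Gaussian in the space of symmetric matrices onto the span of the right singular vectors of $\hat\Phi$ with singular value below $N^{-C_0}/2$.
3. Sort the eigenvalues of $\hat P$, and cut the list at every gap larger than $\delta'/(2n^3)$. Let $\hat E_1,\hat E_2,\dots$ be the corresponding subspaces.
4. Run Subroutine 1 with parameter $\delta'$ on the moments restricted to each $\hat E_i$.
5. Take the product of the results, and undo the affine map of step 1.

---

*Proof of Theorem 1.* Write the sample as an affine image of a sample from an isotropic body. Those points have norm at most $N$. By Chebyshev's inequality, $\operatorname{poly}(n,1/\eta,1/\delta)$ of them estimate all moments of order at most four within $\eta$, with probability at least $1-\delta'$.

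On this event there is an isotropic $K\in\mathcal H_n$ with two properties in the coordinates of step 1. The input body is the image of $K$ under an affine map that is $\approx$ the identity. The computed moments are $\approx$ those of $K$. The orientation of $K$ may depend on the sample, but the later random choices are independent of it.

By Lemmas 6 and 15, except with probability $\delta'$, we have $\hat P\approx\sum_ip_i\Pi_i$. Here the $p_i$ are independent centered Gaussians with variances $1/\dim E_i$. Each difference $p_i-p_j$ has variance at least $2/n$. So, except with another probability $\delta'$, all these differences exceed $\delta'/n^3$ in absolute value. Step 3 then finds $m$ subspaces, and by Lemma 6 their projectors satisfy $\hat\Pi_i\approx\Pi_i$.

Let $O$ be the orthogonal factor in the polar decomposition of $\sum_i\hat\Pi_i\Pi_i$. Then $O\approx I$ and $OE_i=\hat E_i$. Each call in step 4 therefore receives moments that are $\approx$ those of an isotropic homogeneous factor of $OK$. By Lemma 14, except with probability $4n\delta'$, the product of the outputs lies between $(1-\theta)OK$ and $(1+\theta)OK$, where $\theta\approx0$.

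Since $B\subseteq K\subseteq NB$, the same containments hold for the input body about its centroid, with a larger $\theta\approx0$. Taking $\eta=\epsilon(\delta/N)^{C''}$ for a large constant $C''$ makes $\theta\le\epsilon$. The total failure probability is at most $(4n+3)\delta'\le\delta$. A factor contributes at most $N_i$ matrix blocks of size $N_i$, so the output has size $O(n^2)$. ∎

## 7 Checking the output and counting the moments

We use the isoperimetric inequality for convex bodies [LS93]. If a convex body of diameter at most $D$ is partitioned into measurable sets $S_1,S_2,S_3$, then
$$\operatorname{vol}S_3\ge\frac{2\operatorname{dist}(S_1,S_2)}{D}\min(\operatorname{vol}S_1,\operatorname{vol}S_2).$$

*Proof of Theorem 2.* Put $\zeta=\epsilon/(100N^2)$ and $\tau=1/(2n)$. Run Algorithm 1 with accuracy $\zeta/(4n)$ and failure probability $\delta/3$, and reject if a step is undefined. Work in the coordinates of its first step. For every convex body $K$, we have $B/2\subseteq K\subseteq2NB$ with probability at least $1-\delta/3$.

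Let $L=\hat K\cap3NB$. For $Y$ uniform in $K$, put
$$p=\Pr[Y\in L],\qquad q=\frac{\Pr[Y\in(1-\tau)L]}{(1-\tau)^n}=\frac{\operatorname{vol}\big(L\cap(1-\tau)^{-1}K\big)}{\operatorname{vol}K}.$$
Since $(1-\tau)^n\ge1/2$, polynomially many fresh points estimate both numbers within $\zeta$, except with probability $\delta/3$. Output $L$ if both estimates are within $2\zeta$ of $1$, and reject otherwise.

If $K\in\mathcal H_n$, Theorem 1 gives $1-\zeta\le p\le q\le1+\zeta$. So the algorithm accepts.

Conversely, suppose it accepts. Then $p\ge1-3\zeta$ and $q\le1+3\zeta$. Partition $L$ into
$$S_1=L\cap K,\qquad S_2=L\setminus(1-\tau)^{-1}K,$$
and the remainder $S_3$. We have $\operatorname{vol}S_3\le6\zeta\operatorname{vol}K$. Also $(1-\tau)^{-1}K\supseteq K+\tau B/2$, so $S_1$ and $S_2$ are at distance at least $\tau/2$. The isoperimetric inequality with $D=6N$ gives
$$\min(\operatorname{vol}S_1,\operatorname{vol}S_2)\le72N^2\zeta\operatorname{vol}K.$$
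The volume of $S_1$ exceeds this bound, so the bound applies to $S_2$. Thus both $L\setminus K$ and $K\setminus L$ have volume at most $\epsilon\operatorname{vol}K$. This implies $d_{TV}(K,L)\le\epsilon$. ∎

*Proof of Theorem 3.* Run Algorithm 1 with $\delta=1/3$ on exact moments. The analysis with $\eta=0$ shows that it returns the body exactly with probability at least $2/3$. Two distinct bodies in $\mathcal H_n$ therefore cannot share their first four moments.

For the second claim, let $K$ be isotropic and homogeneous, with cone $\Omega$ as in Section 3. Let $X'$ have density proportional to $\exp(-\langle e,x\rangle)$ on the homogeneous cone $\Omega^*$. Identity (3) holds for $X'$ with $L_v^{\mathsf T}$ in place of $L_v$. Its terms of degrees zero, one and two give, in turn,
$$\langle v,\mathbb EX'\rangle=\langle v,e\rangle,\qquad\operatorname{Cov}(X')\,v=v,\qquad\tfrac12\kappa_3^{X'}(v,z,z)=\langle z,L_v^{\mathsf T}z\rangle=T(v,z,z).$$
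So $X'$ and $X$ have the same first three moments. By (1), the same is true of $K$ and
$$K'=\{y:\iota(y)\in\overline{\Omega^*}\}=-(n+2)K^\circ.$$
These bodies are distinct unless $\Omega=\Omega^*$.

Vinberg's cone of positive definite $3\times3$ matrices with $x_{23}=0$ is homogeneous, has dimension five, and is not self-dual for any inner product [Vin63]. It gives an example for $n=4$. Products with a cube give examples for all larger $n$. ∎

## 8 Conclusion

Every homogeneous convex body, and every affine image of a product of them, can be learned in polynomial time from four moments. This puts parallelepipeds, simplices and the slices of all of Vinberg's cones under one algorithm.

We have not optimized the polynomial, and the output is a spectrahedron that need not itself belong to $\mathcal H_n$. Can it be rounded efficiently to a member of the class? Can the method handle Wishart distributions on homogeneous cones with unknown real shape parameters, which generalize Dirichlet distributions? There the numbers $d_j$ are no longer multiples of $1/2$, so the proof of Theorem 10 does not apply.
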